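# Local Linear Logistic Classification With Arbitrarily Small Bandwidths

Claude

*Autonomous unpublished manuscript*

Local linear likelihood estimators (Fan, Heckman and Wand 1995) are usually analyzed under the assumption that the number of observations per kernel window tends to infinity. In this article we ask what happens to the resulting binary classifier when that assumption is dropped. We take the normal kernel, a fixed number $d$ of covariates with an arbitrary density, and any regression function with Bayes risk $R^*>0$. For the logistic fit we find the limiting misclassification risk, uniformly over bandwidths tending to zero at any rate. It never exceeds the risk of the nearest neighbor rule, and it never exceeds $(1+C/\sqrt d)R^*$ for an absolute constant $C$. Both bounds hold even in the zero-bandwidth limit, where the classifier interpolates the labels, and the order $d^{-1/2}$ is sharp. The explanation is an exact identity: after one class is reflected through the point of estimation, the fit becomes a majority vote with positive weights. The choice of model is essential. At zero bandwidth, local linear least squares is asymptotically never better than the nearest neighbor rule, and the complementary log-log fit can have limiting risk above $2R^*$ when $d=1$.

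KEY WORDS: Bandwidth; Cover–Hart inequality; interpolation; link function; local likelihood; nearest neighbor rule; undersmoothing.

## 1. INTRODUCTION

Fan, Heckman and Wand (1995) extended local polynomial regression to generalized linear models and quasi-likelihood functions. By their Theorems 2 and 4, the asymptotic variance of the estimated mean depends on neither the link nor the working variance function. For binary data, then, a local logistic fit is no less variable than a local least squares fit. They also remark that the estimate approaches an interpolant as the bandwidth $h$ shrinks. Their theorems do not reach this regime, since they require at least that $nh^d\to\infty$.

With a compactly supported kernel there is little to study there, because the maximizer fails to exist when a window contains only one class (see Fan and Zhang 2005). However, the binary data example of Fan, Heckman and Wand uses the normal kernel. With this kernel the local maximizer exists at every point and every bandwidth as soon as the global logistic fit exists. Its sign defines a classifier (Loader 1999), and one can ask how much harm undersmoothing can do to it.

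A pessimistic answer seems likely. As $h\to0$ the local constant fit becomes the nearest neighbor rule, and a local linear fit must also estimate $d$ slopes. For least squares we show that the slopes can only hurt. For the logistic likelihood the opposite is true. Suppose, for example, that $P(Y=1|X=x)=0.9$ everywhere. Let $h\to0$, then $n\to\infty$, and then $d\to\infty$. All three classifiers interpolate the labels, but their risks tend to different limits.

| Fit | Limiting risk |
|---|---|
| Local linear least squares | 0.264 |
| Local constant | 0.180 |
| Local linear logistic | 0.100 (the Bayes risk) |

There are several earlier results on rules that smooth very little. Cover and Hart (1967) found the limiting risk $R_{\rm NN}\le2R^*$ of the nearest neighbor rule. Kernels with a singularity at the origin give interpolating rules that are consistent (Devroye, Györfi and Krzyżak 1998; Chhor, Sigalla and Tsybakov 2022), but these average over a growing number of observations. Gupta, Gray and Olshen (2006) classify with nonnegative weights chosen to balance the neighbors about the point of estimation.

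The closest work is that of Belkin, Hsu and Mitra (2018), who showed that an interpolating rule can approach the Bayes risk as $d$ grows. They study linear interpolation on a Delaunay triangulation, with a uniform design on a simple polytope and a Hölder regression function. They bound the limiting excess risk by a multiple of $(R^*/d)^{1/2}$, and obtain an exponential bound under a hard margin condition.

We show that ordinary local logistic regression has this property at all small bandwidths simultaneously. Our excess risk bound is $CR^*/\sqrt d$. It holds for every design density, needs no smoothness, and is matched by a lower bound. We also obtain the bound $R_{\rm NN}$ in every dimension. We know of no earlier risk bounds for local likelihood classifiers with $nh^d$ bounded.

Multiplying covariates by their labels is an old device in the study of separability (Cover 1965). Here it links the local fit to two classical tools: the reliability inequality of Moore and Shannon (1956), and the discovery of Kashin (1977) that vectors in the null space of a random matrix are well spread.

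Section 2 defines the classifier. Section 3 gives the voting identity and the zero-bandwidth limit. The risk is studied in Section 4, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. BINARY RESPONSE MODELS AND THE LOCAL LINEAR CLASSIFIER

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, and put $S_i=2Y_i-1$. Let $\mu(x)=P(Y=1|X=x)$ and $\varepsilon(x)=\min\{\mu(x),1-\mu(x)\}$. The Bayes risk and the limiting nearest neighbor risk are
$$R^*=E\varepsilon(X),\qquad R_{\rm NN}=E[2\varepsilon(X)\{1-\varepsilon(X)\}].$$
Throughout we assume that $X$ has a Lebesgue density $f$ and that $R^*>0$. Write $f_+=\mu f$ and $f_-=(1-\mu)f$.

For a link $g$ and a quasi-likelihood $Q$, define
$$\ell_+(u)=-Q(g^{-1}(u),1),\qquad \ell_-(u)=-Q(g^{-1}(-u),0),\qquad \psi_\pm=-\ell_\pm'.$$
We suppose that $\ell_\pm$ are bounded below and that $\psi_\pm$ are positive, continuous and strictly decreasing. This holds for the Bernoulli likelihood with the logit, probit or complementary log-log link. The first two models are *symmetric*, meaning that $\psi_+=\psi_-$. In the logistic model both functions equal $\psi(u)=1/(1+e^u)$.

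Fix $x$ and let
$$Z_i=S_i(X_i-x),\qquad r_i=|Z_i|,\qquad w_i=\exp\{-r_i^2/(2h^2)\}.$$
Thus the $Z_i$ are the centered covariates, with those of class 0 reflected through the origin. The local linear estimator of $\eta(x)=g(\mu(x))$ is $\hat\eta(x;h)=\hat\beta_0$, where $(\hat\beta_0,\hat\beta_1)$ minimizes
$$\Lambda(\beta_0,\beta_1)=\sum_i w_i\,\ell_{S_i}(S_i\beta_0+\beta_1^TZ_i).$$
The classifier and its risk are
$$\hat Y(x;h)=1\{\hat\eta(x;h)>0\},\qquad L_n(h)=P\{\hat Y(X;h)\ne Y\mid\text{data}\}.$$
In the logit and probit models this is the rule that predicts 1 when the fitted probability exceeds $1/2$.

The classes *overlap* if no nonzero affine function $a$ satisfies $S_ia(X_i)\ge0$ for all $i$ (Albert and Anderson 1984). In that case $\Lambda$ is strictly convex and coercive for every $x$ and $h$. Overlap holds almost surely for all large $n$. Indeed, since $R^*>0$, the supports of $f_+$ and $f_-$ share the vertices of a nondegenerate simplex, whose centroid is eventually interior to the convex hull of each class. Without overlap the classifier may be defined arbitrarily.

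## 3. THE FIT AS A MAJORITY VOTE

### 3.1 Positive Bandwidth

Let $b$ minimize $\Lambda(0,\cdot)$, so that $b$ is the slope of the fit without an intercept. Put
$$\lambda_i=w_i\psi_{S_i}(b^TZ_i),\qquad p_i=\lambda_i\Big/\sum_j\lambda_j. \tag{3.1}$$

**Theorem 1.** *Suppose that the classes overlap. For every $x$ and $h>0$,*
$$\operatorname{sign}\hat\eta(x;h)=\operatorname{sign}\sum_ip_iS_i\qquad\text{and}\qquad\sum_ip_iZ_i=0. \tag{3.2}$$
*In a symmetric model the weights $p_i$ depend on the data only through $Z_1,\ldots,Z_n$.*

**Remark 1.** The pairs $(Z_i,S_i)$ are independent, and
$$P(S_i=1|Z_i=z)=\frac{f_+(x+z)}{f_+(x+z)+f_-(x-z)}.$$
For small $z$ this is close to $\mu(x)$, in the Lebesgue sense, at almost every $x$ with $f(x)>0$. So in a symmetric model the weights are asymptotically independent of the labels that they multiply, although the labels were used to compute them. We call the second identity in (3.2) the *balance equation*. In high dimensions it prevents a few observations from controlling the vote.

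### 3.2 Zero Bandwidth

Order the observations by distance from $x$. Let $k$ be the least integer for which the origin lies in the convex hull of $Z_1,\ldots,Z_k$. Equivalently, $k$ is the least number of nearest neighbors whose classes cannot be strictly separated by a hyperplane through $x$. Consider the linear program
$$\text{maximize }\sum_{i<k}(r_k^2-r_i^2)v_i\quad\text{subject to}\quad v_i\ge0,\quad\sum_{i<k}v_iZ_i=-Z_k. \tag{3.3}$$

**Theorem 2.** *Consider the logistic model and fix $n$ and $x$. Almost surely on the event of overlap, the following statements hold.*

*(a) The program (3.3) has a unique solution, with exactly $d$ nonzero coordinates. Extend it by $v_k=1$ and $v_i=0$ for $i>k$. Then $p_i\to v_i/\sum_jv_j$ as $h\to0$.*

*(b) We have $\sum_iv_iS_i\ne0$, and for all sufficiently small $h$ the classifier $\hat Y(x;h)$ equals*
$$\hat Y(x;0):=1\Big\{\sum_iv_iS_i>0\Big\}.$$

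*(c) For all sufficiently small $h$, $\hat Y(X_j;h)=Y_j$ for every $j$.*

We write $L_n(0)$ for the risk of $\hat Y(\cdot\,;0)$.

**Example 1.** When $d=1$, the program puts all its mass on the index that maximizes $(r_k^2-r_i^2)/r_i$, which is $i=1$. Then $v_1=r_k/r_1>v_k$, so the zero-bandwidth rule is exactly the nearest neighbor rule.

## 4. ASYMPTOTIC RISK

### 4.1 The Logistic Model

Let $\kappa_d$ be the volume of the unit ball. Let $z_1,z_2,\ldots$ be the points of a Poisson process of intensity $1/\kappa_d$ in $\mathbb R^d$, ordered by length. For $t>0$, let $p_i(t)$ be the logistic weights (3.1) computed from these points with bandwidth $t$. For $t=0$, use the normalized solution of (3.3). Let $s_1,s_2,\ldots$ be independent signs, independent of the points, with $P(s_i=-1)=\varepsilon\le1/2$. Define
$$e_d(\varepsilon,t)=P\Big\{\sum_ip_i(t)s_i<0\Big\}$$
and, for $\tau\ge0$,
$$\mathcal R(\tau)=R^*+E\Big[\{1-2\varepsilon(X)\}\,e_d\big(\varepsilon(X),\{\kappa_d\tau f(X)\}^{1/d}\big)\Big].$$

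**Theorem 3.** *Suppose that $X$ has a density and $R^*>0$. Then $\mathcal R$ is continuous on $[0,\infty)$ and tends to $R^*$ at infinity. In the logistic model, for every sequence $\bar h_n\to0$,*
$$\sup_{0\le h\le\bar h_n}|L_n(h)-\mathcal R(nh^d)|\to0\quad\text{in probability}.$$

**Theorem 4.** *There are absolute constants $C,c>0$ such that the following statements hold in every dimension.*

*(a) For all $t\ge0$ and $0\le\varepsilon\le1/2$,*
$$e_d(\varepsilon,t)\le\varepsilon\min\big\{1,\;Ce^{-cd(1-2\varepsilon)^2}\big\}.$$

*(b) For all $\tau\ge0$,*
$$\mathcal R(\tau)\le\min\{R_{\rm NN},\,(1+C/\sqrt d)R^*\}.$$
*If $|2\mu(X)-1|\ge\gamma_0$ almost surely, then also $\mathcal R(\tau)\le(1+Ce^{-cd\gamma_0^2})R^*$.*

*(c) $\mathcal R(0)$ is at least the limiting risk of the $(d+1)$-nearest neighbor rule with ties broken at random. If $\mu\equiv\frac12+\frac14(d+1)^{-1/2}$, then*
$$\mathcal R(0)\ge\{1+\tfrac15(d+1)^{-1/2}\}R^*.$$

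**Remark 2.** Since Theorem 3 is uniform in $h$, it applies to any data-driven bandwidth $\hat h$ that tends to zero in probability:
$$L_n(\hat h)\le\min\{R_{\rm NN},\,(1+C/\sqrt d)R^*\}+o_P(1).$$
If also $n\hat h^d\to\infty$ in probability, the classifier is consistent. Fan, Heckman and Wand object to cross-validation because of its variability. The display limits the cost, for classification, of any selector that errs toward small bandwidths.

**Remark 3.** By Example 1, the bound $R_{\rm NN}$ is attained when $d=1$. By parts (b) and (c), the worst relative excess risk, over distributions and values of $\tau$, is of exact order $d^{-1/2}$.

### 4.2 Other Models

The next result shows that these bounds are not a general feature of local linear fitting. In both parts, $L_n(0)$ is the risk of the limit of the classifier as $h\to0$. The proof shows that this limit exists almost everywhere.

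**Theorem 5.** *Suppose that $X$ has a density and $R^*>0$, and use the normal kernel.*

*(a) Let the classifier predict 1 when the local linear least squares estimate of $\mu(x)$ exceeds $1/2$. Then*
$$EL_n(0)\to R^*+E[\{1-2\varepsilon(X)\}\tilde e_d(\varepsilon(X))],$$
*where*
$$\tilde e_d(\varepsilon)\ge\varepsilon\qquad\text{and}\qquad\lim_{d\to\infty}\tilde e_d(\varepsilon)=\frac2\pi\arcsin\sqrt\varepsilon.$$
*In particular, the limiting risk is at least $R_{\rm NN}$, and its ratio to $R^*$ is unbounded over dimensions and distributions.*

*(b) Let $d=1$ and use the Bernoulli likelihood with the complementary log-log link. Let the classifier predict 1 when the fitted probability exceeds a fixed level in $(0,1)$, such as $1/2$. Then*
$$EL_n(0)\to E\left[\frac{3\mu(X)\{1-\mu(X)\}}{2-\mu(X)}\right].$$
*For constant $\mu\in(4/5,1)$ this exceeds $2R^*$.*

**Remark 4.** Each of these models lacks one of the two properties in Theorem 1. Least squares uses weights of both signs. The complementary log-log fit has positive weights, but they depend on the labels even after reflection.

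## 5. DISCUSSION

When $nh^d$ is large, the link and variance functions enter the asymptotic distribution of the estimated mean only through its bias. At very small bandwidths they decide whether fitting slopes helps or hurts. For the logistic model, the slopes force the decision to be shared among at least a constant multiple of $d$ observations, with high probability.

The results concern classification and make no claim that the fitted probabilities are accurate. The limit in $n$ is taken with $d$ fixed, so the usual curse of dimensionality still affects the sample size needed to approach it. We have not tried to make the constants in Theorem 4 small.

Theorem 1 covers the probit link, but our risk analysis uses the boundedness of the logistic score. For local quadratic fits, reflection no longer removes the labels from the weights. Both cases remain open, as does the question of whether $e_d(\varepsilon,t)$ decreases in $t$.

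## APPENDIX: PROOFS OF THEOREMS

**Proof of Theorem 1.** The balance equation is the first-order condition for $b$. Hence $\nabla\Lambda(0,b)=(-T,0)$, where $T=\sum\lambda_iS_i$. If $T=0$, then $(0,b)$ minimizes $\Lambda$ and $\hat\beta_0=0$. Otherwise $\hat\beta\ne(0,b)$, and strict convexity gives
$$0<\{\nabla\Lambda(\hat\beta)-\nabla\Lambda(0,b)\}^T\{\hat\beta-(0,b)\}=T\hat\beta_0.$$
In a symmetric model, $b$ solves $\sum w_i\psi_+(b^TZ_i)Z_i=0$, which involves only the $Z_i$. ∎

From now until the proof of Theorem 5 the model is logistic. We use repeatedly that
$$\lambda_i\le w_i,\qquad\text{and}\qquad\lambda_i\ge w_i/2\ \text{ when }b^TZ_i\le0. \tag{A.1}$$

A *configuration* $\omega$ is a finite or infinite sequence of points $z_i$ with nondecreasing lengths $r_i$. Put $A(\omega)=\sup_ii/r_i^d$, and write $p(\omega,t)$ for its weights at bandwidth $t$. Call $\omega$ *regular* if it satisfies the following conditions.

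1. $A(\omega)<\infty$, the $r_i$ are distinct, and any $d$ of the points are linearly independent.
2. The origin lies in the convex hull of $z_1,\ldots,z_k$ for some $k$. We take the least such $k$.
3. With $\Delta_i=(r_k^2-r_i^2)/2$, no $\theta$ satisfies $\theta^Tz_i=\Delta_i$ for $d+1$ indices $i<k$.

The general position requirements fail only on the zero sets of countably many nonzero polynomials. Overlap implies Condition 2, so the reflected sample is almost surely regular when the classes overlap. The Poisson configuration is also almost surely regular, by the strong law of large numbers and Wendel (1962).

**Lemma 1.** *Let $\omega$ be regular. Then (3.3) has a unique solution, with exactly $d$ nonzero coordinates. Suppose that the configurations $\omega^m$ converge to $\omega$ point by point, that their sizes tend to that of $\omega$, and that $\sup_mA(\omega^m)<\infty$. If $t_m>0$ and $t_m\to t\in[0,\infty)$, then*
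$$\|p(\omega^m,t_m)-p(\omega,t)\|_1\to0.$$

**Proof.** By Carathéodory's theorem and Condition 1, the origin is interior to a simplex whose vertices are $z_k$ and $d$ earlier points. By the minimality of $k$, some vector $u$ satisfies $u^Tz_i>1$ for all $i<k$. Both facts persist in $\omega^m$ for large $m$. The bound $r_i\ge(i/A)^{1/d}$ makes the series below uniformly summable.

Suppose that $t>0$. The convex functions $b\mapsto\sum w_i\ln(1+e^{-b^Tz_i})$ converge pointwise to a strictly convex, coercive limit. Their minimizers therefore converge, and the result follows by dominated convergence.

Now let $t=0$. Suppress $m$ from the points and weights, use bars for limits, and put $v_i=\lambda_i/w_k$. By (A.1) and the gap between $r_k$ and $r_{k+1}$,
$$v_k\le1,\qquad\sum_{i>k}v_i(1+r_i)\to0.$$
Multiplying the balance equation by $u$ shows that $\sum_{i<k}v_i$ is bounded. Hence, for $i<k$,
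$$\psi(b^Tz_i)=v_ie^{-\Delta_i/t_m^2}\to0.$$
So $b^Tz_i\to\infty$, and $\theta=t_m^2b$ satisfies
$$\theta^Tz_i=\Delta_i-t_m^2\ln v_i+o(1),\qquad i<k. \tag{A.2}$$
The vector $-z_k$ is a combination of $d$ earlier points with positive coefficients bounded away from zero. Thus $b^Tz_k\to-\infty$ and $v_k\to1$.

Pass to a subsequence along which $v_i\to\bar v_i$ for all $i<k$. By the balance equation, $\bar v$ is feasible for (3.3). By Condition 1 its support $I$ has at least $d$ elements, and the corresponding points span $\mathbb R^d$. It follows from (A.2) that $\theta$ converges to a vector $\bar\theta$ with
$$\bar\theta^T\bar z_i\ge\bar\Delta_i\quad(i<k),$$
and with equality on $I$. By Condition 3, $|I|=d$ and equality holds nowhere else.

Every feasible $v'$ therefore satisfies
$$\sum_{i<k}\bar\Delta_iv_i'\le\bar\theta^T\sum_{i<k}v_i'\bar z_i=-\bar\theta^T\bar z_k,$$
with equality exactly when $v'$ is supported on $I$. By linear independence, that means $v'=\bar v$. Thus $\bar v$ is the unique solution, and the whole sequence converges to it. Taking $\omega^m=\omega$ gives the first assertion. ∎

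**Proof of Theorem 2.** Part (a) is Lemma 1. We have $\sum v_iS_i(X_i-x)=0$. If also $\sum v_iS_i=0$, then $d+1$ of the $X_i$ are affinely dependent, which has probability zero. So (b) follows from Theorem 1. At $x=X_j$ we have $\lambda_j=1/2$, while $\lambda_i\le w_i\to0$ for $i\ne j$. This gives (c). ∎

Call $x$ *good* if it is a Lebesgue point of $f_+$ and $f_-$ and $f(x)>0$. Almost surely $X$ is good. At a good point there is an $M<\infty$ such that
$$P(|Z_1|\le r)\le Mr^d\quad\text{for all }r>0. \tag{A.3}$$

**Lemma 2.** *Let $x$ be good, let $\delta=2\mu(x)-1\ne0$, and let $\bar h_n\to0$. Then*
$$\lim_{\tau_1\to\infty}\limsup_{n\to\infty}P\Big\{\delta\sum_i\lambda_iS_i\le0\text{ for some }h\le\bar h_n\text{ with }nh^d\ge\tau_1\Big\}=0.$$

**Proof.** Constants in this proof may depend on $x$, $d$ and the distribution. Consider the sets
$$\{S=s,\ Z\in H,\ |Z|\le r'\},$$
where $s=\pm1$, $r'\le r$, and $H$ is a halfspace or $\mathbb R^d$. Let $D_n(r)$ be the largest absolute difference between the number of observations in such a set and its expectation.

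For a Vapnik–Chervonenkis class with envelope $F$, the expected supremum of the centered sums is at most $C(nEF^2)^{1/2}$ (van der Vaart and Wellner 1996, Theorem 2.14.1). By (A.3), $ED_n(r)\le C(nr^d)^{1/2}$. Hence
$$B_n=\sum_{j\ge0}2^{-3(j-1)/4}D_n\{(2^j/n)^{1/d}\}$$
has bounded expectation, and
$$D_n(r)\le B_n\max(1,nr^d)^{3/4}\quad\text{for all }r. \tag{A.4}$$

Since $(1-\delta)f_+(x)=(1+\delta)f_-(x)$, the Lebesgue property gives
$$\sup_H\big|E(S_1-\delta)1\{Z_1\in H,\,|Z_1|\le r\}\big|\le r^d\zeta(r),$$
where $\zeta$ is bounded and $\zeta(r)\to0$ as $r\to0$. Let $\xi$ be an auxiliary variable with $P(\xi\ge u)=e^{-u^2/2}$ for $u\ge0$. Then
$$\lambda_i=E_\xi\int_0^11\{|Z_i|\le h\xi,\ \psi(b^TZ_i)>u\}\,du.$$
Whatever the value of $b$, it follows that
$$\Big|\sum_i\lambda_i(S_i-\delta)\Big|\le E_\xi\{n(h\xi)^d\zeta(h\xi)+2D_n(h\xi)\}\le nh^d\{o(1)+CB_n(nh^d)^{-1/4}\},$$
uniformly for $n^{-1/d}\le h\le\bar h_n$. On the same range, (A.1) and (A.4) give
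$$\sum_i\lambda_i\ge\frac{\#\{i:|Z_i|\le h,\ b^TZ_i\le0\}}{2\sqrt e}\ge\frac{nh^d}{2\sqrt e}\big\{\tfrac12\kappa_df(x)-o(1)-2B_n(nh^d)^{-1/4}\big\}.$$
Since $B_n=O_P(1)$, the lemma follows from $\sum\lambda_iS_i=\delta\sum\lambda_i+\sum\lambda_i(S_i-\delta)$. ∎

**Lemma 3.** *Fix $t\ge0$ and condition on the Poisson points. Almost surely, the vote $\sum p_i(t)s_i$ equals zero with conditional probability zero. Moreover, if $H(\varepsilon)$ is the conditional probability that it is negative, then*
$$\frac{H(\varepsilon)}{1-H(\varepsilon)}\cdot\frac{1-\varepsilon}{\varepsilon} \tag{A.5}$$
*is nondecreasing on $(0,1/2]$ and equals 1 at $\varepsilon=1/2$.*

**Proof.** If $\varepsilon=0$, the vote equals 1. If $t=0$, a tie would make $d+1$ of the points $s_iz_i$ affinely dependent. Almost surely this happens for no choice of signs.

If $t>0$, there are infinitely many positive weights. Choose a subsequence in which each weight is less than a third of the preceding one. Given the other signs, at most one pattern of signs on this subsequence produces a tie, and that pattern has probability zero when $\varepsilon>0$.

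The second assertion is the inequality of Moore and Shannon (1956), and we recall its proof. Let $H_N$ be the analogue of $H$ for the first $N$ terms, with $N$ large. Let $J_N(\varepsilon)$ be the expected number of signs whose reversal changes whether this partial sum is negative. Differentiation gives $H_N'=J_N$, and the Efron–Stein inequality gives
$$H_N(1-H_N)\le\varepsilon(1-\varepsilon)J_N.$$
So (A.5) is nondecreasing with $H_N$ in place of $H$. Since there are no ties, $H_N\to H$, and $H(1/2)=1/2$ by symmetry. ∎

**Proof of Theorem 3.** Enlarging $\bar h_n$ if necessary, assume that $n\bar h_n^d\to\infty$. Fix $\tau_1<\infty$. For a good $x$ with $\mu(x)\ne1/2$, put
$$T_n(x,\tau)=\operatorname{sign}\{2\mu(x)-1\}\sum_ip_iS_i,\qquad h=(\tau/n)^{1/d}.$$
Set $T_n=0$ if the classes do not overlap. By Lemma 1, $T_n(x,\cdot)$ is almost surely continuous on $[0,\tau_1]$.

Let $a_n=\{n\kappa_df(x)\}^{1/d}$. Multiplying both the points and the bandwidth by $a_n$ leaves the weights unchanged. The marked points $(a_nZ_i,S_i)$ have intensities
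$$f_\pm(x\pm z/a_n)/\{\kappa_df(x)\},$$
which converge locally in $L_1$ to $\mu(x)/\kappa_d$ and $\{1-\mu(x)\}/\kappa_d$. Hence the ordered points converge in distribution to the Poisson configuration, with independent marks. The limits at two distinct good points are independent, because the shrinking neighborhoods involved are eventually disjoint.

The quantities $A$ of the rescaled configurations are tight. This follows from (A.3) and the inequality $P(\sup F_n/F\ge a)\le1/a$ for an empirical distribution function (Daniels 1945). Along subsequences we may therefore apply the Skorokhod representation to the marked points and $A$ jointly, and then use Lemma 1. It follows that $T_n(x,\cdot)$ converges in distribution in $C[0,\tau_1]$ to
$$T(x,\tau)=\sum_ip_i\big(\{\kappa_d\tau f(x)\}^{1/d}\big)s_i,\qquad P(s_i=-1)=\varepsilon(x).$$
The convergence is joint at two distinct points, with independent limits.

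Let $\nu_n$ be the image of the measure $\{1-2\varepsilon(x)\}f(x)\,dx$ under $x\mapsto T_n(x,\cdot)$. Let $\nu$ be the corresponding mixture of the laws of $T(x,\cdot)$. For every bounded continuous $F$ on $C[0,\tau_1]$, dominated convergence gives
$$E\int F\,d\nu_n\to\int F\,d\nu,\qquad\operatorname{var}\int F\,d\nu_n\to0.$$
By separability, every subsequence has a further subsequence along which $\nu_n\to\nu$ weakly, almost surely.

With $\tau=nh^d$ we have
$$\nu_n\{y:y(\tau)<0\}\le L_n(h)-R^*\le\nu_n\{y:y(\tau)\le0\}.$$
By Lemma 3, $\nu\{y:y(\tau)=0\}=0$ for every $\tau$. So along the subsequence, whenever $\tau_n\to\tau$, both bounds evaluated at $\tau_n$ tend to
$$\nu\{y:y(\tau)<0\}=\mathcal R(\tau)-R^*.$$
The absence of ties also shows that $\mathcal R$ is continuous. This proves uniform convergence in probability over $0\le nh^d\le\tau_1$.

Integrating Lemma 2 over $x$ gives
$$\lim_{\tau_1\to\infty}\limsup_{n\to\infty}E\sup\{L_n(h)-R^*:h\le\bar h_n,\ nh^d\ge\tau_1\}=0.$$
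Together with the convergence at each fixed $\tau$, this shows that $\mathcal R(\tau)\to R^*$ as $\tau\to\infty$. The two ranges of $h$ now give the theorem. ∎

The next lemma is the source of the dependence on $d$. Its last step is the usual passage from restricted isometry to a null space bound (Cohen, Dahmen and DeVore 2009). That argument alone would lose a logarithmic factor in the number of points, which is infinite here. The two inequalities in (A.1) remove the loss.

**Lemma 4.** *There are absolute constants $C,c>0$ such that, with probability at least $1-Ce^{-cd}$,*
$$\sup_{t\ge0}\sum_ip_i(t)^2\le C/d.$$

**Proof.** All constants in this proof are absolute. Write $z_i=r_iU_i$. The $U_i$ are independent and uniform on the unit sphere, and the $\Gamma_i=r_i^d$ are the arrival times of a unit Poisson process $N$ on the half-line.

Let $m=ad$ and $q=\lfloor c_0d\rfloor$, where the integer $a$ is large and $c_0$ is then chosen small. Since $\sum p_i^2\le1$, we may assume that $d$ is large enough that $q\ge1$ and $(2m)^{1/d}\le2$. Each of the following events has probability at least $1-Ce^{-cd}$.

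(i) For all $i$, $\frac12i^{1/d}\le r_i\le2i^{1/d}$.

(ii) For all $l\ge m$ and all $b$, at least $l/4$ of $U_1,\ldots,U_l$ satisfy $b^TU_i\le0$.

(iii) For all $l\ge m$ and $v\in\mathbb R^l$, $|\sum_{i\le l}v_iU_i|\le C(l/d)^{1/2}\|v\|_2$.

(iv) For all $v\in\mathbb R^m$ with at most $q$ nonzero entries, $|\sum_{i\le m}v_iU_i|\ge\frac12\|v\|_2$.

For (i), apply Doob's inequality to the mean-one reverse martingales $\Gamma_i/i$ and $N(u)/u$. The failure probability is at most $2^{1-d}$. For (ii), the Vapnik–Chervonenkis inequality bounds the failure probability at a given $l$ by $8(el/d)^de^{-l/512}$ (Devroye, Györfi and Lugosi 1996, Chapters 12 and 13). For large $a$, the sum over $l\ge m$ is at most $Ce^{-cd}$.

The vectors $\sqrt dU_i$ are isotropic and subgaussian. By Theorem 5.39 of Vershynin (2012), (iii) fails at a given $l$ with probability at most $2e^{-cl}$. By Theorem 5.65 of the same paper, (iv) fails with probability at most $2e^{-cd}$ provided that $d\ge Cq\ln(em/q)$. This holds for small $c_0$.

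Assume (i)–(iv). By Lemma 1 it suffices to treat $t>0$. Put
$$W=\sum_i\lambda_i,\qquad\tilde W=mw_m+\sum_{i>m}w_i.$$
We must show that $\|\lambda\|_2\le CW/\sqrt d$. By (A.1), (ii) and summation by parts,
$$W\ge\tfrac12\sum_iw_i1\{b^Tz_i\le0\}\ge\tfrac18\sum_{l\ge m}l(w_l-w_{l+1})=\tfrac18\tilde W. \tag{A.6}$$
For $i>m$ we have $iw_i\le\tilde W$, and so $\lambda_i\le8W/i$. Thus $\sum_{i>m}\lambda_i^2\le64W^2/m$. It remains to bound the first $m$ weights.

Suppose first that $t^2\ge64/d$. For $i\le2^dm$, (i) gives $r_i\le8$, so that $w_i\ge e^{-d/2}\ge2^{-d}$. Hence $\tilde W\ge m$, and
$$\sum_{i\le m}\lambda_i^2\le m\le64W^2/m.$$

Now suppose that $t^2<64/d$, and put $m_j=2^jm$. On the block $m_j<i\le m_{j+1}$ we have $\lambda_i\le w_{m_j}$ and $r_i\le4\cdot2^{j/d}$. Applying (iii) to each block gives
$$\Big|\sum_{i>m}\lambda_iz_i\Big|\le\frac C{\sqrt d}\sum_{j\ge0}2^{j/d}m_jw_{m_j}.$$
Since the $w_i$ decrease, $\sum_jm_jw_{m_j}\le2\tilde W$. So the terms with $j\le7d$ contribute at most $2^8\tilde W$ to the last sum. For $y=j/d>7$, (i) gives $r_{m_j}^2\ge4^{y-1}$ and $r_m^2\le16$, whence
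$$w_{m_j}/w_m\le\exp\{-d(4^{y-1}-16)/128\}\le8^{-j}.$$
Such a term is therefore at most $2^{-j}mw_m\le2^{-j}\tilde W$. By (A.6),
$$\Big|\sum_{i>m}\lambda_iz_i\Big|\le CW/\sqrt d. \tag{A.7}$$

Let $I$ index the $q$ largest of $\lambda_1,\ldots,\lambda_m$, and let $I'$ index the others. Each weight in $I'$ is at most $W/q$, so $\|\lambda_{I'}\|_2\le W/\sqrt q$. Also, $\frac12\le r_i\le4$ for $i\le m$. Using (iv), the balance equation, (iii) and (A.7) in turn,
$$\tfrac14\|\lambda_I\|_2\le\Big|\sum_{i\in I}\lambda_iz_i\Big|\le\Big|\sum_{i\in I'}\lambda_iz_i\Big|+\Big|\sum_{i>m}\lambda_iz_i\Big|\le CW/\sqrt d.\qquad∎$$

**Proof of Theorem 4.** Write $\gamma=1-2\varepsilon$. Lemma 3 gives $H(\varepsilon)\le\varepsilon$, and hence $e_d(\varepsilon,t)\le\varepsilon$. Given the points, the vote has mean $\gamma$, so Hoeffding's inequality gives
$$H(\varepsilon)\le\exp\Big\{-\gamma^2\Big/\Big(2\sum_ip_i(t)^2\Big)\Big\}.$$
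By Lemma 4, $e_d(\varepsilon,t)\le Ce^{-cd\gamma^2}$. This proves (a) for $\varepsilon\ge1/4$.

For $\varepsilon<1/4$, the monotonicity of (A.5) and the bound $H(1/4)\le1/4$ give
$$H(\varepsilon)\le\frac{\varepsilon}{1-\varepsilon}\cdot\frac{3H(1/4)}{1-H(1/4)}\le\frac{16}3\,\varepsilon H(1/4).$$
Taking expectations gives $e_d(\varepsilon,t)\le C\varepsilon e^{-cd/4}$, which completes (a).

Part (b) follows from (a), the identity $\varepsilon+\gamma\varepsilon=2\varepsilon(1-\varepsilon)$, and the bound $\gamma e^{-cd\gamma^2}\le C/\sqrt d$.

For (c), note that at $t=0$ the vote involves $d+1$ signs. Of each pair of opposite sign patterns, exactly one gives a negative vote. Simple majority always errs on the less probable pattern of the pair, so its error probability is the smallest (Bailey and Jain 1978). That probability is also the limiting probability that the $(d+1)$-nearest neighbor rule disagrees with the Bayes rule.

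Finally let $\gamma=\frac12(d+1)^{-1/2}$. By the chi-squared bound, the total variation distance between these $d+1$ signs and fair signs is at most
$$\tfrac12\{(1+\gamma^2)^{d+1}-1\}^{1/2}\le\tfrac12(e^{1/4}-1)^{1/2}<0.3.$$
Thus $e_d(\varepsilon,0)\ge0.2$, and $\mathcal R(0)-R^*\ge0.2\gamma\ge0.4\gamma R^*$. ∎

**Proof of Theorem 5.** (a) By the Cauchy–Binet formula, the least squares fit is an average of the affine interpolants of the subsets of $d+1$ observations. The weight of a subset is proportional to its squared design determinant times $\prod w_i$. As $h\to0$, the $d+1$ nearest neighbors dominate. So
$$2\hat\mu(x)-1\to\sum_{i\le d+1}v_iS_i\Big/\sum_{i\le d+1}v_i,$$
where $v\ne0$ solves $\sum_{i\le d+1}v_i(X_i-x)=0$. Both sums are nonzero almost surely.

The rescaled points $a_n(X_i-x)$ have the same Poisson limit as the reflected points, again with independent marks. Multiplying the limit points by independent fair signs $\xi_i$ preserves their law and replaces $v_i$ by $\xi_iv_i$. The limiting probability of disagreeing with the Bayes rule is therefore
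$$\tilde e_d(\varepsilon)=P\{\phi(\xi)\ne\phi(\xi s)\},\qquad\phi(\xi)=\operatorname{sign}\sum_iv_i\xi_i,$$
where $\xi s$ is the coordinatewise product. Convergence of the risk follows by integrating over $x$.

Given $v$, the function $\phi$ is odd and takes the values $\pm1$. Its Fourier–Walsh expansion (O'Donnell 2014) gives
$$E\{\phi(\xi)\phi(\xi s)\mid v\}=\sum_{J\ne\emptyset}\gamma^{|J|}\hat\phi(J)^2\le\gamma.$$
Hence $\tilde e_d(\varepsilon)\ge(1-\gamma)/2=\varepsilon$.

For the limit in $d$, write $U_i=G_i/|G_i|$ with $G_i$ standard normal. The null space of $(G_1,\ldots,G_{d+1})$ is spanned by a uniformly distributed unit vector $u$, and we may take $v_i=u_i|G_i|/r_i$. The ratio of the largest to the smallest of the $|G_i|/r_i$ is bounded in probability, so $\max_i|v_i|/\|v\|_2\to0$ in probability. By Lindeberg's theorem,
$$\Big(\sum v_i\xi_i,\ \sum v_i\xi_is_i\Big)\Big/\|v\|_2$$
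tends to a standard normal pair with correlation $\gamma$. Its coordinates have opposite signs with probability $\pi^{-1}\arccos\gamma=(2/\pi)\arcsin\sqrt\varepsilon$.

(b) Subtracting a constant from the link does not change the fitted probabilities, so we may take the threshold to be $\hat\eta=0$. Then, for some $\alpha>0$,
$$\psi_-(u)=\alpha e^{-u},\qquad\psi_+(u)=\frac{\alpha e^u}{\exp(\alpha e^u)-1}\le\exp(-\alpha e^u/2).$$
Fix the data and let $h\to0$. Constants may now depend on the data. By symmetry assume that $Z_1,\ldots,Z_{k-1}>0>Z_k$.

If $b$ stayed bounded above along a subsequence, the term $\lambda_1Z_1$ would outweigh all the negative terms in the balance equation. So $b\to\infty$. Put $B=\sum_{Z_i<0}\lambda_i$. Then $B\ge cw_k$, and balance gives
$$\sum_{Z_i>0}\lambda_ir_i\ge r_kB. \tag{A.8}$$

Let $j$ be the first index below $k$ with $S_j=-1$, or let $j=1$ if there is none. We claim that $\lambda_i=o(\lambda_j)$ for every other $i$ with $Z_i>0$. There are three cases.

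- If $S_i=S_j$, then $i>j$ and $\lambda_i/\lambda_j\le w_i/w_j\to0$.
- If $S_j=-1$ and $S_i=1$, balance gives $w_je^{-br_j}\le Cw_ke^{br_n}$, so $b\ge c/h^2$. Then $\lambda_j\ge e^{-Cb}$, whereas $\lambda_i\le\exp(-\alpha e^{br_i}/2)$.
- If $S_j=1$ and $S_i=-1$, then $i>k$ and $\lambda_i\le\alpha w_i=o(B)$. By the first case and (A.8), $B=O(\lambda_j)$.

It now follows from (A.8) that $B\le\{r_j/r_k+o(1)\}\lambda_j$. So $\lambda_j$ eventually exceeds the sum of all the other weights. By Theorem 1, the limiting rule predicts 1 exactly when $S_1=\cdots=S_{k-1}=1$.

In the Poisson limit, $k$ is independent of the marks and $P(k-1=l)=2^{-l}$ for $l\ge1$. The probability of predicting 1 at a good point therefore tends to $\sum_{l\ge1}(\mu/2)^l=\mu/(2-\mu)$, where $\mu=\mu(x)$. The error probability at $x$ tends to
$$(1-\mu)\frac{\mu}{2-\mu}+\mu\,\frac{2(1-\mu)}{2-\mu}=\frac{3\mu(1-\mu)}{2-\mu}.$$
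Integration over $x$ completes the proof. ∎
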